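# The Price of Hierarchy in Robust Submodular Partitioning with Small Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical robust partitioning (Wang et al., 2019) stores $n$ data points in one fixed order and asks that mini-batches, and nested groups of mini-batches, all score well under a monotone submodular function. We determine how well this can be done with unlimited computation, comparing each level with the best max-min partition for its own block size. We assume that elements are small: the largest singleton value, times $\log n$, is negligible against the optimal mini-batch value. If $b$ is the ratio of the largest block size to the smallest, the best ratio that can be guaranteed at all levels at once is $1-1/e+\Theta(b^{-2/3})$, for any number of levels. The impossibility comes from an explicit coverage function. When $b$ is unrestricted, we find the whole trade-off: one level can be guaranteed $1-te^{-t}$ and all others $1-e^{-t}$, for $t\in[0,1]$, and nothing better is possible. Finally, to reach $1-1/e+\varepsilon$ at $L$ consecutive power-of-two batch sizes, $O(1+L/\log(1/\varepsilon))$ stored orders suffice, and some instances with $L=\Theta(\log n)$ need $\Omega(L/\log(1/\varepsilon))$.

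## 1 INTRODUCTION

Reading a large training set sequentially is much cheaper than sampling it at random. Many systems therefore write the data to disk once and cut that order into mini-batches. Wang et al. (2019) proposed choosing the order with two goals in mind. Each mini-batch should represent the data, as measured by a submodular function, and so should each group of consecutive mini-batches. Their method partitions the data recursively, with block sizes $k_1>\dots>k_r$, and applies a greedy max-min algorithm at every split.

Their guarantee concerns the last level. Under a balance assumption with parameter $\tau\ge2$, the worst mini-batch is within a factor $\left(\frac{\tau-1}{2\tau-1}\right)^r k_r/n$ of optimal. This leaves open how good all the levels can be together. Wang et al. also suggest that optimizing the sequence directly might do better than recursion.

One might expect the only obstacle to be computational, since a single level is already hard to approximate beyond $1-1/e$. We show that there is also a structural obstacle. Even if the optimal partition for every block size is given to us, there may be no order that is noticeably better than $1-1/e$ at two sizes. When elements are small, a random shuffle already attains that ratio.

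For small elements, our contributions are as follows: (1) we construct coverage functions on which every order has ratio at most $1-1/e+4b^{-2/3}$ at some level, where $b=k_1/k_r$; (2) we prove that a hierarchy with ratio $1-1/e+\Omega(b^{-2/3})$ at every level always exists, so the exponent $2/3$ is exact; (3) for unrestricted $b$, we determine all vectors of ratios that can be guaranteed, and show that at most one level can exceed $1-1/e$; (4) we determine, up to a constant factor, how many stored orders are needed in the worst case to reach $1-1/e+\varepsilon$ over a logarithmic range of power-of-two batch sizes. The guarantees above $1-1/e$ are existence results, since they use an optimal partition for one level.

## 2 RELATED WORK

Max-min submodular partitioning goes back to Golovin (2005), and Wei et al. (2015) applied it to distributing training data. Wang et al. (2019) added block-size constraints and the hierarchy. Wang et al. (2021) showed that min-block greedy can lose a factor equal to the number of blocks, and obtained constant ratios under cardinality constraints with a round-robin algorithm. Without block-size constraints, Ben Uziahu and Feige (2023) obtained $10/27$, and Boehmer (2026) obtained $2/5$. These later results all concern a single partition.

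The constant $1-1/e$ is known as a computational limit for a single partition (Khot et al., 2008; Mirrokni et al., 2008). Uniform random assignment attains it for the average block value (Vondrák, 2008). In the hardness results a good partition exists but cannot be found efficiently. In our examples the good partitions are explicit, but no hierarchy is good at two levels.

Our construction starts from the product form of the partition systems of Feige (1998), in which the parts of a planted partition behave independently. We correlate the parts through a small shared sample. This makes a block that is ideal at one level almost worthless at another. Our positive results use the multilinear extension (Calinescu et al., 2011) and submodular concentration (Chekuri et al., 2010; Vondrák, 2010). They interpolate between a given solution and a safe baseline, an idea familiar from online allocation with advice (Mahdian et al., 2007).

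Comparing each level of a hierarchy with its own optimum is standard in clustering (Dasgupta and Long, 2005), where the unavoidable loss is called the price of hierarchy (Arutyunova and Röglin, 2022). Lucet et al. (2026) study fair allocation on a tree of agents, with additive utilities and envy-based criteria. We know of no published analysis of the price of hierarchy for max-min submodular partitions.

## 3 SUBMODULAR PARTITIONS AT SEVERAL BLOCK SIZES

Let $|V|=n$, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. Fix block sizes $k_1>\dots>k_r$, where $r\ge2$, $k_1$ divides $n$, and $k_{j+1}$ divides $k_j$. The *span* is $b=k_1/k_r$. Write $\Pi(V,k)$ for the set of partitions into blocks of size $k$, and let

$$\mathrm{OPT}_j=\max_{\pi\in\Pi(V,k_j)}\ \min_{S\in\pi}f(S).$$

Merging blocks shows that $\mathrm{OPT}_1\ge\dots\ge\mathrm{OPT}_r$. We assume $\mathrm{OPT}_r>0$.

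**Definition 1.** *A hierarchy is a sequence of partitions $\pi^j\in\Pi(V,k_j)$ in which $\pi^{j+1}$ refines $\pi^j$. Its ratio at level $j$ is*
$$\rho_j=\min_{S\in\pi^j}f(S)/\mathrm{OPT}_j .$$
*We write $\rho^*$ for the maximum of $\min_j\rho_j$ over all hierarchies.*

Cutting any order of $V$ into consecutive blocks of each size gives a hierarchy, and every hierarchy arises in this way. Our impossibility results therefore apply to every method of choosing a fixed sequence.

Without an assumption on single elements, $\rho^*$ can be as small as $O(k_r/n)$. Take $n=2m^2$, $k_1=2m$ and $k_2=m$. Let $f$ be additive, with $m-1$ elements of weight $m+1$, with $m+1$ elements of weight 1, and with all other weights zero. Then $\mathrm{OPT}_1\ge m+1$ and $\mathrm{OPT}_2\ge1$. If $\rho_2>0$, each of the $2m$ mini-batches contains exactly one nonzero element, so some top block has value 2. Hence $\rho^*\le2/(m+1)$.

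This example depends on individual points that are worth as much as an entire optimal block. We measure that effect as follows.

**Definition 2.** *With $\Delta=\max_v f(\{v\})$, the granularity of an instance is*
$$\eta=\sqrt{2\Delta\ln(3n)/\mathrm{OPT}_r}.$$

By "small elements" we mean the regime $\eta\to0$. Our guarantees lose an additive $2\eta$, and all the hard instances below have arbitrarily small $\eta$.

## 4 LIMITS OF HIERARCHICAL ROBUST PARTITION

Our main construction works for any prescribed branching factors.

**Theorem 1.** *Fix integers $b_1,\dots,b_{r-1}\ge2$ with product $b$. There are weighted coverage instances with $k_j/k_{j+1}=b_j$ and arbitrarily small $\eta$ for which*
$$\rho^*\le1-\frac1e+4\,b^{-2/3}.$$

**Theorem 2.** *Every instance with span $b$ and granularity $\eta$ satisfies*
$$\rho^*\ge1-\frac1e+10^{-6}\,b^{-2/3}-2\eta .$$

The proofs are in Sections B and D of the supplement. We have not optimized the constants. For small elements, the span determines the order of the best possible advantage over $1-1/e$, and the number of intermediate levels does not affect it.

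The hierarchy in Theorem 2 comes from Algorithm 1, which mixes a good partition for one level with a random assignment. At $t=1$ the given partition plays no role.

> **Algorithm 1: Mixed Hierarchical Partition**
>
> **input:** a level $i$, a partition $\pi\in\Pi(V,k_i)$, and parameters $t\in[0,1]$ and $\eta\in(0,1)$
>
> 1. Form the balanced tree with $n/k_j$ nodes at level $j$. Match the blocks of $\pi$ to the nodes at level $i$.
> 2. Independently for each $v\in V$, do one of the following:
>    - with probability $\eta$, set $v$ aside;
>    - with probability $(1-\eta)t$, send $v$ to a uniformly random leaf;
>    - with probability $(1-\eta)(1-t)$, send $v$ to a uniformly random leaf below the node of its block.
> 3. Fail if any leaf has more than $k_r$ elements.
> 4. Fill each leaf to size $k_r$ with the elements set aside, and **return** the resulting hierarchy.

When the span is unrestricted, this algorithm attains every possible worst-case trade-off between the levels.

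**Theorem 3.** *(a) For every $r\ge2$ and $\varepsilon>0$, there is a weighted coverage instance with $r$ levels and $\eta\le\varepsilon$ with the following property. Every hierarchy has a level $i$ and a number $t\in[0,1]$ such that*
$$\rho_i\le1-te^{-t}+\varepsilon,\qquad \rho_j\le1-e^{-t}+\varepsilon\quad\text{for all }j\ne i.$$

*(b) For every instance, every level $i$ and every $t\in[0,1]$, some hierarchy satisfies*
$$\rho_i\ge1-te^{-t}-2\eta,\qquad \rho_j\ge1-e^{-t}-2\eta\quad\text{for all }j\ne i.$$

The proof is in Sections B and C. At $t=1$ both expressions equal $1-1/e\approx0.632$. At $t=1/2$ the favored level rises to about $0.697$, while all the others fall to about $0.393$.

The other end of the curve matters for recursive methods. In the instance of part (a), with $\varepsilon<1/e$, a hierarchy that is optimal at one level has ratio at most $4\varepsilon$ at every other level. Indeed, $te^{-t}\le\varepsilon$ forces $t\le e\varepsilon$. So if the greedy step of Wang et al. (2019) is replaced by an exact solver, the resulting mini-batches have no constant guarantee, even for small elements.

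One could avoid the conflict by storing the data in several orders. The next theorem says how many are needed.

**Theorem 4.** *Let $0<\varepsilon\le1/3$, let $n$ be a power of two, and consider the $L$ block sizes $n,n/2,\dots,n/2^{L-1}$. Let $N_\varepsilon$ be the least number of orders such that each size has ratio at least $1-1/e+\varepsilon$ in one of them. If $\eta\le\varepsilon/2$, then*
$$N_\varepsilon=O\big(1+L/\log(1/\varepsilon)\big).$$
*For every such $\varepsilon$, there are weighted coverage instances with $n\to\infty$, $\eta\to0$ and $L=\Theta(\log n)$ for which $N_\varepsilon=\Omega(L/\log(1/\varepsilon))$. All implied constants are absolute.*

The proof is in Sections B and D.

## 5 CHOICE OF THE HARD SUBMODULAR $f$

Let $V=X_1\times\dots\times X_D$ be a product of finite sets. For $I\subseteq[D]$, write $X_I=\prod_{d\in I}X_d$ and $k_I=|X_I|$. An *$I$-fibre* is obtained by fixing all coordinates outside $I$. The $I$-fibres partition $V$ into blocks of size $k_I$.

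Fix an integer $u\ge2$, and put $s=u^3$. We generate a random set $Z_I$, containing one point of each $I$-fibre, in two steps.

1. Draw $a_1,\dots,a_s$ independently and uniformly from $X_I$. All fibres share this sample.
2. Each $I$-fibre independently chooses a uniform index $\ell\in[s]$, and contributes its point whose $I$-coordinates equal $a_\ell$.

Define
$$g_I(S)=\Pr[S\cap Z_I\ne\emptyset].$$
This is a weighted coverage function whose universe is the set of outcomes of $Z_I$. Equivalently, it is a facility location function with those outcomes as clients. It satisfies
$$g_I(\{v\})=1/k_I,\qquad g_I(S)\le\min\{1,|S|/k_I\},\qquad g_I(P)=1\ \text{ for each $I$-fibre }P. \tag{1}$$

Two such functions conflict inside any single large block.

**Proposition 1.** *Suppose that $k_J=\beta k_I$ for an integer $\beta$, and that $k_{I\setminus J}\ge u^5$. Let $T$ be a disjoint union of sets $S_1,\dots,S_\beta$ of size $k_I$. Consider the two numbers*
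$$\min_h g_I(S_h)-3/u\qquad\text{and}\qquad g_J(T)-3/u .$$
*There is no $t\in[0,1]$ for which one of them exceeds $1-te^{-t}$ and the other exceeds $1-e^{-t}$.*

The proof is in Section A. For intuition, take a grid whose $I$-fibres are short columns and whose $J$-fibres are long rows. Elements concentrated in a column help their mini-batch, but the shared sample makes them almost useless to the large block. Elements concentrated in a row have the opposite effect. Scattered elements help both levels, but no more than random elements would.

Theorem 1 uses $f=g_I+\lambda g_J$ with $1\ll\lambda\ll b$. The second summand adds at most $\lambda/b$ to the mini-batch ratio, and the first adds at most $1/\lambda$ to the top ratio. Concentrating a fraction $p$ of each mini-batch gains order $p^2$ there and costs order $p$ at the top. We can thus afford $p\approx1/\lambda$, for a total advantage of order $\lambda/b+1/\lambda^2$. This is smallest at $\lambda\approx b^{1/3}$, which explains the exponent.

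## 6 CONCLUSION

For small elements, the best simultaneous guarantee for hierarchical robust partitioning is $1-1/e+\Theta(b^{-2/3})$. As the span grows, neither exact optimization nor direct design of the sequence can maintain a fixed worst-case advantage over random shuffling at two batch sizes.

We have not determined the leading constant of the $b^{-2/3}$ term. Our examples are general coverage functions, and we do not claim that they can be realized by the particular Euclidean similarity used in the experiments of Wang et al. (2019). It would be interesting to know which geometric assumptions permit a better hierarchy.

# Supplementary Material

## A PROOF OF PROPOSITION 1

Write $\Phi(x,c)=1-(1-x)e^{-c}$. The first lemma bounds the value of a set with a concentrated part and a scattered part.

**Lemma 1.** *Let $|W|=xk_I$ and $|C|=ck_I$, with $x+c\le1$. Suppose that $W$ meets at most $u$ $I$-fibres, that $C$ meets none of these, and that $C$ has at most $k_I/u$ points in each $I$-fibre. Then*
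$$g_I(W\cup C)\le\Phi(x,c)+2/u.$$

*Proof.* For an $I$-fibre $P$, put $d_P=|P\cap(W\cup C)|/k_I$. Let $p_P$ be the fraction of indices $\ell\in[s]$ for which the point of $P$ with $I$-coordinates $a_\ell$ lies in $W\cup C$. Then $sp_P$ is binomial with parameters $s$ and $d_P$. The fibres choose independently given the sample, so
$$1-g_I(W\cup C)=\mathbb E\prod_P(1-p_P).$$
Let $X$ be the sum of $p_P$ over the fibres meeting $W$. Let $Y$ be the sum of $p_P$, and $G$ the product of $1-p_P$, over the fibres meeting $C$.

The variable $X$ is an average of $s$ independent variables in $[0,u]$, each with mean $x\le1$. Hence $\operatorname{Var}X\le u/s=u^{-2}$, and $\mathbb E|X-x|\le1/u$. The product over the fibres meeting $W$ is at least $1-X$, and $0\le G\le1$. Therefore
$$1-g_I(W\cup C)\ge\mathbb E[(1-X)G]\ge(1-x)\,\mathbb EG-1/u .$$

For $p\in[0,1]$ we have $0\le e^{-p}-(1-p)\le p^2/2$. Replacing the factors one at a time gives $G\ge e^{-Y}-\frac12\sum p_P^2$, where the sum is over the fibres meeting $C$. Jensen's inequality gives $\mathbb Ee^{-Y}\ge e^{-c}$. Moreover,
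$$\sum\mathbb Ep_P^2\le\sum\left(d_P^2+d_P/s\right)\le c/u+c/s\le2/u .$$
Thus $\mathbb EG\ge e^{-c}-1/u$, and the lemma follows. ∎

The shared sample makes fibres of the other type redundant.

**Lemma 2.** *For any $I,J\subseteq[D]$, every $J$-fibre $Q$ satisfies $g_I(Q)\le s/k_{I\setminus J}$.*

*Proof.* The coordinates in $I\setminus J$ are constant on $Q$. The set $Z_I$ can meet $Q$ only if some $a_\ell$ agrees with those constants. Each $a_\ell$ does so with probability $1/k_{I\setminus J}$. ∎

Different mini-batches may divide their elements in different proportions. The next lemma converts the two thresholds into opposite linear inequalities, which can be averaged over mini-batches.

**Lemma 3.** *Let $x,y,c\ge0$ with $x+y+c=1$, and let $t\in[0,1]$.*

*(i) If $\Phi(x,c)>1-te^{-t}$, then $y<e^{-t}(t-c)$.*

*(ii) If $\Phi(y,c)>1-e^{-t}$, then $y>e^{-t}(t-c)$.*

*Proof.* (i) The hypothesis says that $(y+c)e^{-c}<te^{-t}$. Since $ze^{-z}$ increases on $[0,1]$, we get $c<t$. We also get $y<te^{c-t}-c$. The last expression is convex in $c$, and equals $e^{-t}(t-c)$ at $c=0$ and $c=t$. It is therefore at most $e^{-t}(t-c)$ on $[0,t]$.

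(ii) If $c>t$, the right side of the conclusion is negative. Otherwise, let $z=t-c\in[0,t]$. The hypothesis gives $y>1-e^{-z}\ge ze^{-z}\ge ze^{-t}$. ∎

*Proof of Proposition 1.* We divide $T$ into three parts.

- Let $U$ consist of the points of $T$ whose $J$-fibre contains more than $k_J/u$ points of $T$.
- Let $W_h$ consist of the points of $S_h\setminus U$ whose $I$-fibre contains more than $k_I/u$ points of $S_h$. Put $W=\bigcup_hW_h$.
- Let $C_h=S_h\setminus(U\cup W_h)$, and put $C=\bigcup_hC_h$.

Define
$$x_h=|W_h|/k_I,\qquad y_h=|S_h\cap U|/k_I,\qquad c_h=|C_h|/k_I .$$
These three numbers sum to 1. Let $\bar x,\bar y,\bar c$ be their averages over $h$, so that $|U|=\bar yk_J$ and $|C|=\bar ck_J$.

The set $U$ meets at most $u$ $J$-fibres. Each $W_h$ meets at most $u$ $I$-fibres, so $W$ meets at most $\beta u$. Dividing $k_J=\beta k_I$ by $k_{I\cap J}$ gives $k_{J\setminus I}=\beta k_{I\setminus J}$. By Lemma 2 and subadditivity,
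$$g_I(U)\le\frac{us}{k_{I\setminus J}}\le\frac1u,\qquad g_J(W)\le\frac{\beta us}{k_{J\setminus I}}\le\frac1u .$$
Lemma 1 applies to $(W_h,C_h)$ with the $I$-fibres, and to $(U,C)$ with the $J$-fibres. Using subadditivity again,
$$g_I(S_h)\le\Phi(x_h,c_h)+3/u,\qquad g_J(T)\le\Phi(\bar y,\bar c)+3/u .$$

If the proposition fails, one of two cases holds.

In the first case, $\Phi(x_h,c_h)>1-te^{-t}$ for all $h$, and $\Phi(\bar y,\bar c)>1-e^{-t}$. Applying Lemma 3(i) and averaging gives $\bar y<e^{-t}(t-\bar c)$. This contradicts Lemma 3(ii).

In the second case, $\Phi(x_h,c_h)>1-e^{-t}$ for all $h$, and $\Phi(\bar y,\bar c)>1-te^{-t}$. Exchange the roles of $x$ and $y$ in Lemma 3. Part (ii) and averaging give $\bar x>e^{-t}(t-\bar c)$, which contradicts part (i). ∎

## B THE HARD INSTANCES

### B.1 Proof of Theorem 1

Take $u\ge11b^{2/3}$, and put $k=u^5$. Let $V=[k]\times[bk]$, $I=\{1\}$ and $J=\{2\}$. Set $k_r=k$ and $k_j=b_jk_{j+1}$, so that $k_1=bk$. Define
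$$f=g_I+b^{1/3}g_J .$$
The partitions into fibres show that $\mathrm{OPT}_r\ge1$ and $\mathrm{OPT}_1\ge b^{1/3}$. Also $\Delta\le2/k$, so $\eta^2\le4\ln(3bk^2)/k$. This tends to zero as $u\to\infty$.

If $b<e^3$, then $4b^{-2/3}>1/e$ and the claim follows from $\rho^*\le1$. Otherwise, put $p=eb^{-1/3}\le1$ and $t=1-p$.

Consider any hierarchy. Let $T$ be one of its top blocks, with mini-batches $S_1,\dots,S_b$. By (1),
$$\rho_r\le\min_hg_I(S_h)+b^{-2/3},\qquad \rho_1\le g_J(T)+b^{-1/3}.$$
Proposition 1 leaves two possibilities.

The first is $\min_hg_I(S_h)\le1-te^{-t}+3/u$. Since $te^{-t}=(1-p)e^p/e\ge(1-p^2)/e$, this gives
$$\rho_r\le1-1/e+(e+1)b^{-2/3}+3/u .$$

The second is $g_J(T)\le1-e^{-t}+3/u$. Since $e^{-t}\ge(1+p)/e=1/e+b^{-1/3}$, this gives
$$\rho_1\le1-1/e+3/u .$$

As $e+1+3/11<4$, the theorem holds in both cases. ∎

### B.2 Proof of Theorem 3(a)

Put $q=u^5$ and $V=[q]^{3r}$. For $j\in[r]$, define
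$$I_j=\{1,\dots,2r-j\}\cup\{2r+j\},\qquad k_j=k_{I_j}=q^{2r-j+1}.$$
Let
$$f=\sum_{j=1}^rq^{-j/2}g_{I_j}.$$
The $I_j$-fibres show that $\mathrm{OPT}_j\ge q^{-j/2}$. Summing a geometric series gives $\Delta\le2q^{-r/2}/k_r$. Since $k_r\ge n^{1/3}$,
$$\eta^2\le4n^{-1/3}\ln(3n). \tag{2}$$

Let $|S|=k_j$. By (1), we have $g_{I_l}(S)\le1$ for $l>j$ and $g_{I_l}(S)\le q^{l-j}$ for $l<j$. Hence
$$\frac{f(S)}{\mathrm{OPT}_j}\le g_{I_j}(S)+\sum_{l\ne j}q^{-|l-j|/2}\le g_{I_j}(S)+\frac2{\sqrt q-1}\le g_{I_j}(S)+\frac1u .$$

For $j<l$ we have $I_l\setminus I_j=\{2r+l\}$, so Proposition 1 applies with $I=I_l$ and $J=I_j$. Consequently, for every hierarchy, all distinct levels $i,j$ and all $t\in[0,1]$,
$$\rho_i\le1-te^{-t}+4/u\qquad\text{or}\qquad\rho_j\le1-e^{-t}+4/u . \tag{3}$$

Choose $u$ so large that $4/u\le\varepsilon$ and, by (2), $\eta\le\varepsilon$. Given a hierarchy, let $i$ maximize $\rho_i$. If $\rho_i\le1-1/e+4/u$, take $t=1$.

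Otherwise, note that $1-te^{-t}$ decreases strictly from 1 to $1-1/e$ on $[0,1]$. We can thus choose $t<1$ with $\rho_i=1-te^{-t}+4/u$. For every $t'\in(t,1]$, the first alternative of (3) fails at $t'$. So $\rho_j\le1-e^{-t'}+4/u$ for all $j\ne i$. Let $t'$ decrease to $t$. ∎

### B.3 Proof of the lower bound in Theorem 4

Use the instance of Section B.2, with $u$ the least power of two greater than $4/\varepsilon$, and let $r\to\infty$. Take as block sizes all powers of two from $q^{r+1}$ to $n=q^{3r}$. Their number is
$$L=(2r-1)\log_2q+1=\Theta(\log n)=\Theta\big(r\log(1/\varepsilon)\big).$$
The smallest size is unchanged, so $\eta\to0$ by (2).

By (3) with $t=1$, any one order has ratio at least $1-1/e+\varepsilon$ for at most one of the $r$ sizes $q^{2r},\dots,q^{r+1}$. Hence $N_\varepsilon\ge r$. ∎

## C ANALYSIS OF ALGORITHM 1

For $\mathbf x\in[0,1]^V$, let $F(\mathbf x)=\mathbb Ef(R)$, where $R$ contains each $v$ independently with probability $x_v$. We use two known facts about monotone submodular functions with $f(\emptyset)=0$.

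**(F1)** The function $F$ is nondecreasing, and is concave along every nonnegative direction (Calinescu et al., 2011).

**(F2)** If all singleton values are at most $\Delta$, then for $\delta\in[0,1]$,
$$\Pr[f(R)\le(1-\delta)F(\mathbf x)]\le\exp\big(-\delta^2F(\mathbf x)/(2\Delta)\big)$$
(Chekuri et al., 2010; Vondrák, 2010).

For $z\in[0,n]$, let $\mu(z)=F(\frac zn\mathbf 1)$. This is the mean value of a random set of expected size $z$. It is concave, and $\mu(0)=0$.

Fix a level with block size $k$, optimum $A$ and optimal partition $\pi$. Let $R_z$ contain each element independently with probability $z/n$, and define
$$\nu(z)=\frac kn\sum_{O\in\pi}\mathbb Ef(R_z\cup O).$$
The function $\nu$ is concave by (F1). Monotonicity gives $\nu\ge A$ and $\nu\ge\mu$. The standard continuous greedy estimate is
$$\mu'(z)\ge\frac1n\sum_{O\in\pi}\sum_{v\in O}\mathbb E\big[f(R_z\cup\{v\})-f(R_z)\big]\ge\frac{\nu(z)-\mu(z)}k . \tag{4}$$
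Here the first inequality uses $\partial_vF=\mathbb E[f(R_z\cup\{v\})-f(R_z\setminus\{v\})]$ and monotonicity. The second uses submodularity.

Since $\nu\ge A$, inequality (4) shows that $(A-\mu(z))e^{z/k}$ is nonincreasing. In particular,
$$\mu(z)\ge(1-e^{-z/k})A . \tag{5}$$

**Lemma 4.** *Fix a level $i$ and $t\in[0,1]$. Let $\theta_1,\dots,\theta_r\in[0,1]$. Suppose that for each $j$, either $\theta_j\mathrm{OPT}_j\le\mu(tk_j)$, or $j=i$ and $\theta_i=1-te^{-t}$. Then some hierarchy has $\rho_j\ge\theta_j-2\eta$ for all $j$.*

*Proof.* The claim is trivial if $\eta\ge1$. Otherwise, run Algorithm 1 with an optimal partition for level $i$. For a node at level $j$, let $R$ be the set of elements sent below it in step 2. Elements belong to $R$ independently. We first show that
$$\mathbb Ef(R)\ge(1-\eta)\theta_j\mathrm{OPT}_j . \tag{6}$$

Every element belongs to $R$ with probability at least $(1-\eta)tk_j/n$. By (F1), $\mathbb Ef(R)\ge(1-\eta)\mu(tk_j)$. This proves (6) under the first alternative.

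Under the second alternative, let $O$ be the block matched to the node. Put $\mathbf y=(tk_i/n)\mathbf 1$, and let $\mathbf y'$ equal 1 on $O$ and $\mathbf y$ elsewhere. The vector of inclusion probabilities is
$$(1-\eta)\big(\mathbf y+(1-t)\mathbf 1_O\big)\ge(1-\eta)\big(t\mathbf y+(1-t)\mathbf y'\big).$$
Since $\mathbf y'\ge\mathbf y$, fact (F1) and inequality (5) give
$$\mathbb Ef(R)\ge(1-\eta)\big(tF(\mathbf y)+(1-t)F(\mathbf y')\big)\ge(1-\eta)\big(t(1-e^{-t})+1-t\big)\mathrm{OPT}_i .$$
This is (6).

Let $M$ be the right side of (6), and put $d=\eta\,\mathrm{OPT}_j$. Call the node bad if $f(R)<M-d$. This is impossible when $d\ge M$. When $d<M$, apply (F2) with $\delta=d/M$. Since $M\le\mathrm{OPT}_j$, the node is bad with probability at most
$$\exp\Big(-\frac{d^2}{2\Delta M}\Big)\le\exp\Big(-\frac{\eta^2\mathrm{OPT}_j}{2\Delta}\Big)\le\frac1{3n}.$$

The load of a leaf is a sum of independent indicators with mean $(1-\eta)k_r$. By Bernstein's inequality, it exceeds $k_r$ with probability at most $\exp(-\eta^2k_r/2)$. This is also at most $1/(3n)$, because $\mathrm{OPT}_r\le k_r\Delta$.

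Levels $1,\dots,r$ have fewer than $2n$ nodes in total, and there are at most $n$ leaves. With positive probability, no node is bad and no leaf overflows. Step 4 can only increase values, and $M-d\ge(\theta_j-2\eta)\mathrm{OPT}_j$. ∎

*Proof of Theorem 3(b).* By (5), $\mu(tk_j)\ge(1-e^{-t})\mathrm{OPT}_j$. Apply Lemma 4 with $\theta_i=1-te^{-t}$ and with $\theta_j=1-e^{-t}$ for $j\ne i$. ∎

## D PROOF OF THEOREM 2

Define the *slack* of level $j$ by
$$\sigma_j=\frac{\mu(k_j)}{\mathrm{OPT}_j}-\Big(1-\frac1e\Big).$$
It is nonnegative by (5). The key fact is that two levels can both have very small slack only if their block sizes are far apart.

**Lemma 5.** *Consider two levels with block sizes $k$ and $K=\beta k$, where $\beta\ge2$, and with respective slacks $\sigma$ and $\sigma'$. If both slacks are less than $1/200$, then*
$$\sigma\sigma'\ge\frac1{2500\,\beta}.$$

*Proof.* Let $A$ and $B$ be the optima for sizes $k$ and $K$, and put $\lambda=B/A$. We bound each slack in terms of $\lambda$.

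*The coarse level.* The function $(B-\mu(z))e^{z/K}$ is nonincreasing, and equals $B(1-e\sigma')$ at $z=K$. Therefore
$$\mu(z)\le B\big(1-e^{-z/K}+e\sigma'\big)\qquad(0\le z\le K). \tag{7}$$
Put $w=1-e^{-1/(2\beta)}$. By (5) for the coarse level,
$$\mu(k)\ge(1-e^{-1/\beta})B=\big(1+e^{-1/(2\beta)}\big)wB\ge1.77\,wB .$$
The assumption $\sigma<1/200$ gives $\mu(k)\le0.638A$. Hence $wB\le0.361A$.

By (5) for the fine level, $\mu(k/2)\ge(1-e^{-1/2})A\ge0.393A$. Now (7) at $z=k/2$ gives
$$e\sigma'B\ge\mu(k/2)-wB\ge0.032A .$$
It follows that
$$\sigma'\ge\frac1{100\lambda}. \tag{8}$$
Since $\sigma'<1/200$, we also have $\lambda>2$.

*The fine level.* Let $\nu$ be the function of Section C for size $k$. It is concave, with $\nu(0)\ge A$ and $\nu(K)\ge\mu(K)$. Thus
$$\nu(z)\ge A+\frac zK\big(\mu(K)-A\big)\qquad(0\le z\le K).$$
By (4), the derivative of $e^{z/k}\mu(z)$ is at least $e^{z/k}\nu(z)/k$. Integrating over $[0,k]$, and using $\int_0^1ye^y\,dy=1$, we obtain
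$$e\,\mu(k)\ge(e-1)A+\frac{\mu(K)-A}\beta .$$
Since $\mu(K)\ge(1-1/e)\lambda A$ and $\lambda>2$,
$$\sigma\ge\frac{(1-1/e)\lambda-1}{e\beta}\ge\frac{(1/2-1/e)\lambda}{e\beta}\ge\frac\lambda{25\beta}. \tag{9}$$
Multiplying (8) and (9) proves the lemma. ∎

*Proof of Theorem 2.* Put $\gamma=b^{-1/3}/200$. If every slack is at least $\gamma^2$, apply Lemma 4 with $t=1$ and with $\theta_j=1-1/e+\gamma^2$ for all $j$.

Otherwise, choose $i$ with $\sigma_i<\gamma^2$. Then every $j\ne i$ has $\sigma_j\ge\gamma$. If not, both slacks would be below $1/200$, and their product would be below $\gamma^3=1/(8\cdot10^6\,b)$. This contradicts Lemma 5, because the two block sizes differ by a factor of at most $b$.

Set $p=\gamma/2$ and $t=1-p$. For $j\ne i$, concavity gives
$$\frac{\mu(tk_j)}{\mathrm{OPT}_j}\ge(1-p)\Big(1-\frac1e+\gamma\Big)\ge1-\frac1e+\frac\gamma2 .$$
For level $i$, the inequality $(1-p)e^p\le1-p^2/2$ gives
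$$1-te^{-t}\ge1-\frac1e+\frac{\gamma^2}{8e}.$$
Apply Lemma 4 with $\theta_i=1-te^{-t}$ and with $\theta_j=1-1/e+\gamma/2$ for $j\ne i$.

In both cases, every level has ratio at least $1-1/e+\gamma^2/(8e)-2\eta$. Since $8e\cdot200^2<10^6$, the theorem follows. ∎

*Proof of the upper bound in Theorem 4.* Put
$$d=\max\Big\{0,\Big\lfloor\tfrac32\log_2\tfrac1{2\cdot10^6\varepsilon}\Big\rfloor\Big\}.$$
Then $d+1=\Omega(\log(1/\varepsilon))$. Divide the $L$ sizes into $\lceil L/(d+1)\rceil$ groups of at most $d+1$ consecutive sizes, and use one order for each group.

For a group with one size, use an optimal partition, whose ratio is $1\ge1-1/e+\varepsilon$. Any larger group has granularity at most $\eta\le\varepsilon/2$ and span $b\le2^d$. Here $d\ge1$, so $10^{-6}b^{-2/3}\ge2\varepsilon$. Theorem 2 then gives one order with ratio at least $1-1/e+\varepsilon$ at every size in the group. ∎
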